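# A SHORT PROOF OF AN OPTIMALITY CONDITION FOR VECTOR PROBLEMS WITH INCLUSION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of P.N. Tinh's KKT condition for local efficient solutions of regular vector problems with an inclusion constraint in Hilbert spaces. As in his theorem, the objective is continuous with values in $\mathbb R^m$, and its convexified approximations are locally relatively compact and closed at the solution. The constraint map is locally Lipschitz, has nonempty closed convex values and has the Cl-property. The multipliers are obtained from the element of least norm of one convex set. No calculus of approximations and no subdifferential formula for distance functions is needed. The original assumption that the barrier cone of the constraint map is weak\* closed is removed.

**Keywords:** vector problem, inclusion constraint, approximation, element of least norm, optimality condition

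## 1 Introduction

Many constraints in optimization can be written as an inclusion

$$0\in F(x), \tag{1}$$

where $F$ is a set-valued map from $X$ to $Y$. The choice $F(x)=g(x)-K$ gives the constraint $g(x)\in K$, and so covers finite systems of equalities and inequalities. Given $f:X\to\mathbb R^m$, we are concerned with the vector problem

$$\min f(x)\quad\text{s.t.}\quad 0\in F(x). \tag{P}$$

Dien [2] studied the constraint (1) for locally Lipschitz data by means of support functions. Related vector problems are treated in [3, 4] with approximations derived from those of Jourani and Thibault [5]. Tinh [1, Theorem 4.1] established a KKT condition for (P) in terms of the directional approximations of [6]. Following Clarke [7] and Dien [2], he applies Ekeland's principle to the maximum of two distance functions. His proof rests on thirteen auxiliary statements. They include sum, chain, maximum and Fermat rules for approximations, a differentiability criterion derived from Rademacher's theorem, and Dien's formula for the generalized gradient of a distance function.

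In this paper, we prove the same theorem with two lemmas. The only outside tools are the projection theorem, Ekeland's principle, and the basic properties of Clarke's gradient, including Lebourg's mean value theorem. We put the objective and the constraint into one convex subset of $\mathbb R^m\times Y$. Its normalized element of least norm depends continuously on $x$ and serves as the pair of multipliers. One inequality, (10) below, tested in one direction, then replaces all the calculus.

The ingredients have precedents. Ekeland's principle with a Euclidean penalty is classical in smooth optimal control [8, 9], and projections serve as multipliers for smooth conic programs in [10]. Inequality (10) is an envelope estimate in the manner of Danskin [11]. The perturbation of the objective and the use of regularity in the final limit follow [1, 2, 7]. Our contribution is to combine these ideas so that neither distance function has to be differentiated.

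Section 2 collects the tools, and Section 3 recalls approximations. Section 4 contains the proof, a Fritz John version for finite-dimensional $Y$, and an example.

Throughout, $X$ and $Y$ are real Hilbert spaces, identified with their duals. We write $B_X$ for the closed unit ball of $X$, $\rightharpoonup$ for weak convergence, and $\operatorname{cl}A$, $\operatorname{co}A$ for the closure and the convex hull of $A$.

## 2 Preliminaries

The map $F$ is always assumed to have nonempty closed convex values and to be locally Lipschitz. Thus each point of $X$ has a neighborhood $U$ and a constant $\alpha>0$ with

$$F(x)\subset F(x')+\alpha\|x-x'\|B_Y,\quad\forall x,x'\in U. \tag{2}$$

The support function and the barrier cone of $F$ are

$$C_F(y^*,x):=\sup_{y\in F(x)}\langle y^*,y\rangle,\qquad Y_F^*:=\{y^*\in Y: C_F(y^*,x)<+\infty,\ \forall x\in X\}.$$

By (2), for every $y^*\in Y$,

$$C_F(y^*,x)\le C_F(y^*,x')+\alpha\|y^*\|\,\|x-x'\|,\quad\forall x,x'\in U. \tag{3}$$

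Hence the set on which $C_F(y^*,\cdot)$ is finite is open and closed. Since $X$ is connected, $y^*\in Y_F^*$ as soon as $C_F(y^*,x)$ is finite at one point $x$, as observed in [1]. In that case, $\partial C_F(y^*,x)$ denotes the Clarke generalized gradient of $C_F(y^*,\cdot)$ at $x$.

The map $F$ has the *Cl-property* [1, 2] if

$$x_n\to x,\quad y_n^*\rightharpoonup y^*\text{ in }Y_F^*,\quad x_n^*\in\partial C_F(y_n^*,x_n),\quad x_n^*\rightharpoonup x^*\quad\Longrightarrow\quad x^*\in\partial C_F(y^*,x).$$

We use three standard results.

**Ekeland's principle** [12]. Let $V\subset X$ be closed, let $h:V\to[0,+\infty)$ be continuous, and let $\bar x\in V$ satisfy $h(\bar x)\le\varepsilon^2$, where $\varepsilon>0$. Then there is $x\in V$ such that $\|x-\bar x\|\le\varepsilon$ and $h(x')-h(x)\ge-\varepsilon\|x'-x\|$ for all $x'\in V$.

**Lebourg's theorem** [13, Proposition 2.1.2 and Theorem 2.3.7]. Let $\phi$ be a real $\alpha$-Lipschitz function on an open convex set $U\subset X$. Its generalized gradients on $U$ are nonempty convex subsets of $\alpha B_X$. For $x,x'\in U$, there are $\hat x\in[x,x']$ and $x^*\in\partial\phi(\hat x)$ with $\phi(x')-\phi(x)=\langle x^*,x'-x\rangle$.

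**Projection theorem.** A nonempty closed convex subset $K$ of a Hilbert space has a unique element $p$ of least norm, and

$$\langle p,v\rangle\ge\|p\|^2,\quad\forall v\in K. \tag{4}$$

The continuous dependence of $p$ on $K$ is well known (see, e.g., [14]). We include the proof.

**Lemma 2.1** *Let $K,K'$ be nonempty closed convex subsets of a Hilbert space $H$, with elements of least norm $p,p'$. If $K\subset K'+rB_H$ and $K'\subset K+rB_H$, where $r\ge0$, then*

$$\|p-p'\|^2\le r(2\|p\|+r).$$

*Proof.* Since $p'\in K+rB_H$, (4) gives $\langle p,p-p'\rangle\le r\|p\|$. By symmetry, $\langle p',p'-p\rangle\le r\|p'\|$. Add these inequalities and use $\|p'\|\le\|p\|+r$. ∎

## 3 Approximation

Let $L(X,\mathbb R^m)$ be the space of continuous linear maps from $X$ to $\mathbb R^m$. For $a\in L(X,\mathbb R^m)$ and $z^*\in\mathbb R^m$, we regard the functional $z^*\circ a=\langle z^*,a(\cdot)\rangle$ as a vector of $X$. We write $x_k\to_u x$ if $x_k=x+t_ku_k$ with $t_k\downarrow0$ and $u_k\to u$.

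**Definition 3.1** [1, 6] *A nonempty set $A_f(x)\subset L(X,\mathbb R^m)$ is an approximation of $f$ at $x$ if to each $u\ne0$ there corresponds a set-valued map $r_u$ from $X$ to $\mathbb R^m$ with the following property. Whenever $x_k\to_u x$, the sets $r_u(x_k-x)$ eventually lie in any given ball about $0$, and for large $k$,*

$$f(x_k)\in f(x)+A_f(x)(x_k-x)+\|x_k-x\|\,r_u(x_k-x).$$

We need only the case $x_k=x+u/k$. It gives elements $a_k\in A_f(x)$ such that

$$k\,[f(x+u/k)-f(x)]=a_k(u)+o(1)\quad\text{as }k\to\infty. \tag{5}$$

## 4 Optimality condition

Let $\mathbb R^m$ be ordered by a closed convex cone $C$ that is not a subspace, and set

$$C':=\{z^*\in\mathbb R^m:\langle z^*,c\rangle\ge0,\ \forall c\in C\}.$$

A feasible point $\bar x$ is a *local efficient solution* of (P) if $f(\bar x)-f(x)\notin C\setminus(-C)$ for all feasible $x$ near $\bar x$.

Problem (P) is *regular* at $\bar x$ [1, 2] if there are $\delta,\gamma>0$ such that, for all $x$ near $\bar x$, all $y^*\in Y_F^*$ and all $x^*\in\partial C_F(y^*,x)$, some $\eta\in\delta B_X$ satisfies

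$$C_F(y^*,x)+\langle x^*,\eta\rangle\ge\gamma\|y^*\|. \tag{6}$$

We first construct approximate multipliers.

**Lemma 4.1** *Let $F$ have the Cl-property and let $\bar x$ be a local efficient solution of (P). Let $f$ be continuous and have a bounded approximation $A_f(x)$ at each $x$ near $\bar x$. Then, for every small $\varepsilon>0$, there exist $x\in X$, $z^*\in C'$, $y^*\in Y_F^*$, $a\in\operatorname{co}A_f(x)$ and $x^*\in\partial C_F(y^*,x)$ such that*

$$\|x-\bar x\|\le\varepsilon,\quad\|z^*\|^2+\|y^*\|^2=1,\quad C_F(y^*,x)\le0,\quad\|z^*\circ a-x^*\|\le2\varepsilon. \tag{7}$$

*Proof.* Choose a closed ball $V$ centered at $\bar x$ on which (2) holds, the approximations are bounded, and $\bar x$ is efficient. Let $\varepsilon$ be smaller than its radius. Since $C$ is not a subspace, there is a unit vector $c\in C\setminus(-C)$. For $x\in V$, put

$$f_\varepsilon(x):=f(x)-f(\bar x)+\varepsilon^2c,\qquad G(x):=(f_\varepsilon(x)+C)\times F(x).$$

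Let $p(x)$ be the element of least norm of $G(x)$ in the Hilbert space $\mathbb R^m\times Y$, and let $h(x):=\|p(x)\|$.

*Step 1: the multipliers.* We have $h>0$ on $V$. Otherwise some feasible $x\in V$ would satisfy $f(\bar x)-f(x)\in\varepsilon^2c+C\subset C\setminus(-C)$, contrary to efficiency. Lemma 2.1, with $r=\|f(x)-f(x')\|+\alpha\|x-x'\|$, shows that $p$ is continuous on $V$. Hence the unit vector

$$(z^*(x),-y^*(x)):=p(x)/h(x)$$

depends continuously on $x\in V$.

The two components of $p(x)$ are the elements of least norm of the two factors of $G(x)$. By (4), $\langle z^*(x),\cdot\rangle\ge0$ on $f_\varepsilon(x)+C$ and $\langle y^*(x),\cdot\rangle\le0$ on $F(x)$. Since $C$ is a cone, it follows that

$$z^*(x)\in C',\qquad C_F(y^*(x),x)\le0,\qquad y^*(x)\in Y_F^*. \tag{8}$$

Therefore, for $x,x'\in V$,

$$\langle z^*(x'),f_\varepsilon(x)\rangle-C_F(y^*(x'),x)=\inf_{v\in G(x)}\Big\langle\frac{p(x')}{h(x')},v\Big\rangle\le h(x), \tag{9}$$

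where the inequality comes from taking $v=p(x)$. By (4), equality holds when $x=x'$. Subtracting (9) from this equality gives

$$h(x')-h(x)\le\langle z^*(x'),f(x')-f(x)\rangle-\big[C_F(y^*(x'),x')-C_F(y^*(x'),x)\big]. \tag{10}$$

*Step 2: the point and the direction.* Since $(\varepsilon^2c,0)\in G(\bar x)$, we have $h(\bar x)\le\varepsilon^2$. Ekeland's principle gives a point $x$ with $\|x-\bar x\|\le\varepsilon$, hence interior to $V$, such that

$$h(x')-h(x)\ge-\varepsilon\|x'-x\|,\quad\forall x'\in V. \tag{11}$$

Fix this $x$ and write $z^*=z^*(x)$, $y^*=y^*(x)$. The set

$$D:=z^*\circ\operatorname{co}A_f(x)-\partial C_F(y^*,x)$$

is nonempty and convex. Let $-u$ be the element of least norm of $\operatorname{cl}D$. By (4),

$$\langle\xi,u\rangle\le-\|u\|^2,\quad\forall\xi\in D. \tag{12}$$

It suffices to prove that $\|u\|\le\varepsilon$. Then $D$ contains a vector of norm at most $2\varepsilon$, which together with (8) gives (7).

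*Step 3: the estimate.* We may assume $u\ne0$. For large $k$, put $x_k:=x+u/k$, $z_k^*:=z^*(x_k)$ and $y_k^*:=y^*(x_k)$. By continuity, $z_k^*\to z^*$ and $y_k^*\to y^*$. By (3) and Lebourg's theorem,

$$k\,[C_F(y_k^*,x_k)-C_F(y_k^*,x)]=\langle x_k^*,u\rangle$$

for some $\hat x_k\in[x,x_k]$ and $x_k^*\in\partial C_F(y_k^*,\hat x_k)$ with $\|x_k^*\|\le\alpha$. Along a subsequence, $x_k^*\rightharpoonup x_0^*$, and the Cl-property gives $x_0^*\in\partial C_F(y^*,x)$.

Take $a_k\in A_f(x)$ as in (5). This sequence is bounded, and $z^*\circ a_k-x_0^*\in D$. Along the subsequence, (11), (10) and (12) yield

$$\begin{aligned}
-\varepsilon\|u\|\le k\,[h(x_k)-h(x)]&\le\langle z_k^*,a_k(u)\rangle-\langle x_k^*,u\rangle+o(1)\\
&=\langle z^*\circ a_k-x_0^*,u\rangle+o(1)\\
&\le-\|u\|^2+o(1).
\end{aligned}$$

Hence $\|u\|\le\varepsilon$. ∎

The next two assumptions are those of [1].

**Assumption 1:** For some $\rho>0$, the set $\bigcup_{\|x-\bar x\|\le\rho}\operatorname{co}A_f(x)$ is relatively compact.

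**Assumption 2:** If $x_n\to\bar x$, $a_n\in\operatorname{co}A_f(x_n)$ and $a_n\to a$, then $a\in\operatorname{co}A_f(\bar x)$.

We can now prove [1, Theorem 4.1], without its standing hypothesis that $Y_F^*$ is weak\* closed.

**Theorem 4.1** *Let $F$ have the Cl-property. Let $f$ be continuous and have approximations $A_f(x)$, for all $x$ near $\bar x$, that satisfy Assumptions 1 and 2. If $\bar x$ is a local efficient solution of (P) and (P) is regular at $\bar x$, then there exist $z^*\in C'\setminus\{0\}$ and $y^*\in Y_F^*$ such that*

$$\begin{cases}0\in z^*\circ\operatorname{co}A_f(\bar x)-\partial C_F(y^*,\bar x),\\ C_F(y^*,\bar x)=0.\end{cases} \tag{13}$$

*Proof.* The set in Assumption 1 is bounded in norm by some $M$. Thus Lemma 4.1 applies with $\varepsilon=1/n$ for large $n$, and gives $x_n,z_n^*,y_n^*,a_n,x_n^*$ satisfying (7). By Assumptions 1 and 2, we may pass to a subsequence along which

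$$z_n^*\to z^*\in C',\qquad y_n^*\rightharpoonup y^*,\qquad a_n\to a\in\operatorname{co}A_f(\bar x).$$

By (7), $x_n\to\bar x$ and $x_n^*\to z^*\circ a$.

For each $y\in F(\bar x)$, (3) and (7) give

$$\langle y_n^*,y\rangle\le C_F(y_n^*,x_n)+\alpha\|x_n-\bar x\|\le\alpha/n,$$

so $\langle y^*,y\rangle\le0$. Since $0\in F(\bar x)$, we get $C_F(y^*,\bar x)=0$, and in particular $y^*\in Y_F^*$. The Cl-property now gives $z^*\circ a\in\partial C_F(y^*,\bar x)$. This proves (13).

Finally, for large $n$, (6) and (7) give

$$\gamma\sqrt{1-\|z_n^*\|^2}=\gamma\|y_n^*\|\le\delta\|x_n^*\|\le\delta\,(M\|z_n^*\|+2/n).$$

If $z^*=0$, letting $n\to\infty$ yields $\gamma\le0$, a contradiction. ∎

**Remark 4.1** We have read Assumptions 1 and 2 in the norm topology. The proof also works if both are read in the weak topology of $L(X,\mathbb R^m)\cong X^m$. The only change is that $a_n$ and $x_n^*$ then converge weakly.

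The same argument gives [1, Theorem 4.2], from which the applications in that paper are derived.

**Theorem 4.2** *Let $Y$ be finite-dimensional, and assume all the hypotheses of Theorem 4.1 except regularity. Then (13) holds for some $z^*\in C'$ and $y^*\in Y_F^*$ with $(z^*,y^*)\ne(0,0)$. If (P) is also regular at $\bar x$, one can take $z^*\ne0$.*

*Proof.* Regularity was used only in the last paragraph of the preceding proof. Now $y_n^*\to y^*$ in norm, so $\|z^*\|^2+\|y^*\|^2=1$. The last assertion is Theorem 4.1. ∎

The hypotheses of Theorem 4.1 can hold when $Y_F^*$ is not closed.

**Example 4.1** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R_+$, $f(x)=x$, $A_f(x)=\{1\}$ and

$$F(x)=\{(s,t):t\ge s^2-x\}.$$

The feasible set is $[0,+\infty)$, so $\bar x=0$ is efficient. The cone $Y_F^*=\{(\beta,-b):\beta\in\mathbb R,\ b>0\}\cup\{0\}$ is not closed. For $y^*=(\beta,-b)$ with $b>0$,

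$$C_F(y^*,x)=\frac{\beta^2}{4b}+bx,\qquad\partial C_F(y^*,x)=\{b\}.$$

Since also $\partial C_F(0,x)=\{0\}$, the Cl-property holds. For $|x|\le1$,

$$C_F(y^*,x)+3b\ge\frac{\beta^2}{4b}+2b\ge|\beta|+b\ge\|y^*\|,$$

so (6) holds with $\eta=\delta=3$ and $\gamma=1$. Theorem 4.1 therefore applies, and (13) is satisfied by $z^*=1$, $y^*=(0,-1)$.
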